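# Deterministic Tensor Recovery from Golden-Angle Local Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

In local tensor compressed sensing, each lateral slice of a low-tubal-rank tensor is measured separately. The known guarantees use independent Gaussian sensors, whereas dynamic MRI commonly uses a fixed golden-angle pattern. We prove that golden-angle measurements allow order-optimal recovery by a decoder that only solves linear systems. For every $n_1\times n_2\times n_3$ tensor of tubal rank $r$, with no incoherence or conditioning assumption, $m>3rn_3$ measurements per slice yield all but $4rn_1n_3/(m-3rn_3)$ slices exactly. No local sensors improve this tradeoff by more than a constant factor. For all but finitely many starting angles, the whole tensor is recovered from at most five times the number of measurements that any local sensors need for that tensor. For generic tensors, $rn_3(2n_1+3n_2)$ measurements suffice. The decoder can also recover most intact slices when any number of the others are corrupted adversarially. For radial spokes, under two conditions on the factors, it amplifies noise by a polynomial factor that does not depend on the condition number.

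## 1 Introduction

Tensor compressed sensing (TCS) asks for a structured tensor $\mathcal X^\star$ of size $n_1\times n_2\times n_3$, given far fewer than $n_1n_2n_3$ linear measurements. When the lateral slices are frames of a video, or are held by different nodes of a network, a measurement can involve only one slice. Wu, Sun and Fan (2025) formalized this as *local TCS*, with $m$ measurements of each slice:

$$y_{ji}=\langle \mathcal A_i(:,j,:),\mathcal X^\star(:,i,:)\rangle . \tag{1}$$

For tubal rank $r$, condition number $\kappa$ and incoherence parameter $\mu$, their best guarantee reaches accuracy $\epsilon$ when

$$mn_2\gtrsim \kappa^4\mu^2rn_3\log n_3\,\big(\kappa^4r(n_1+n_2)+n_1\log(1/\epsilon)\big).$$

That result assumes independent Gaussian sensors, which imaging devices do not provide. A standard protocol in dynamic radial MRI turns the acquisition direction by the golden angle, about $111.25^\circ$, after every spoke, and groups consecutive spokes into frames (Winkelmann et al. 2007; Feng et al. 2026). Low-rank reconstructions are used with such data, but we know of no recovery guarantee for this pattern. We study it in the following form, indexing the first and third modes from zero.

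**Definition 1 (Golden-angle local TCS).** Let $\alpha=(\sqrt5-1)/4$ and $\gamma=e^{2\pi\mathrm i\alpha}$. Slice $i\in[n_2]$ has a starting point $\zeta_i$ on the unit circle and uses the nodes $z_{ji}=\zeta_i\gamma^j$. All nodes in use are assumed distinct. *Scalar sampling* returns

$$y_{ji}=\sum_{a=0}^{n_1-1}\mathcal X^\star(a,i,\,j\bmod n_3)\,z_{ji}^a,\qquad 0\le j<m. \tag{2}$$

*Spoke sampling* returns the whole tubes

$$\mathcal Y(j,i,:)=\sum_{a=0}^{n_1-1}\mathcal X^\star(a,i,:)\,z_{ji}^a,\qquad 0\le j<p. \tag{3}$$

The schedule is *consecutive* if $\zeta_i=\zeta\gamma^{(i-1)m}$ for a single $\zeta$, with $p$ in place of $m$ for spokes.

Both are instances of (1). For the imaging example, suppose the projections of each frame contain only the circular harmonics $-B,\dots,B$, as in Iskender, Klasky and Bresler (2022). Put $n_1=2B+1$, and let $\mathcal X^\star(a,i,l)$ be harmonic $a-B$ of frame $i$ at detector position $l$. Up to a known phase, (3) is then the projection at angle $\arg z_{ji}$, and its Fourier transform is a radial MRI spoke. Tubal rank at most $r$ says that the data on each ring of $k$-space have rank at most $r$ over time. Our question is:

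> *Can this fixed pattern replace random sensors, for which tensors, and with what decoder?*

Our contributions are as follows.

- **Every tensor.** We give a non-iterative decoder, Tensor-Prony. From $mn_2\ge rn_3(3n_2+4n_1/\epsilon)$ scalar samples, it exactly recovers a $1-\epsilon$ fraction of the slices of every tensor of tubal rank $r$. With other parameters it tolerates any number of corrupted slices (Theorem 1).
- **Every slice.** For all but finitely many starting angles, it recovers the entire tensor once $m$ exceeds an explicit quantity that depends only on ranks of subtensors (Theorem 2). For a generic sequence, $3r+2rn_1/n_2$ spokes per frame are enough.
- **Optimality.** Both guarantees for uncorrupted scalar samples are optimal up to constant factors among all local sensors and all decoders (Theorem 3).
- **Noise.** For spokes, the decoder is polynomially stable under a spatial and a temporal condition, which we verify in standard random models (Theorems 4 and 5). This is where the arithmetic of the golden angle is used.

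## 2 Related Work

**Tensor Compressed Sensing (TCS).** With Gaussian measurements of the whole tensor, nuclear norm minimization is order-optimal for low tubal rank (Lu et al. 2018). Recent work analyzes factorized methods and their landscapes (Liu et al. 2026; Agyei-Kodie et al. 2026). The sensors in these papers are not local.

**CS from Local Measurements.** The case $n_3=1$ of (1) has been treated by convex programming (Lee et al. 2023), by alternating methods (Nayer and Vaswani 2023; Vaswani 2024), and as multi-task learning (Thekumparampil et al. 2021; Ding, Du and Fang 2026). These results concern a fixed matrix and independent random sensors. Recovering most of a matrix without incoherence was studied for random entry samples by Kelner et al. (2023).

**Structured Sampling.** Willis and Bresler (1995) treat time-sequential tomography under a known temporal band limit. When both low-rank factors are unknown, Iskender, Klasky and Bresler (2022) study necessary conditions for unique and stable recovery by fixing one factor at a time. Other designs give all slices a common block of measurements that is assumed to preserve the rank (Sankaranarayanan et al. 2012; Caiafa and Cichocki 2015). Definition 1 has no common block. Linear prediction is also used in calibrationless MRI (Shin et al. 2014).

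**Algebraic Decoding.** Our closest technical sources lie here. Forbes and Shpilka (2012) recover low-rank matrices from explicit measurements that mix columns. For $n_3=1$, the nodes of Definition 1 are those of a folded Reed–Solomon code. Lemma 1 adapts to the tubal setting the folded Wronskian bound of Guruswami and Kopparty (2016), whose determinant argument also appears in Forbes and Shpilka. Interpolating a recurrence and then solving it is Prony's idea, in the form used for list decoding by Vadhan (2012) and Guruswami and Wang (2013). Those list decoders find polynomials that agree with many blocks of samples. Here each polynomial is seen on a single short block, and only the span is shared between blocks.

## 3 Preliminaries

### 3.1 Notations

Tensors may be complex. We write $\overline X^{(k)}$, $0\le k<n_3$, for the frontal slices of $\mathrm{fft}(\mathcal X^\star,[\,],3)$, and put $\omega=e^{2\pi\mathrm i/n_3}$. The conjugate transpose of $X$ is $X^{\mathsf H}$. The norm of a polynomial, or of a tuple of polynomials, is the Euclidean norm of its coefficients. It equals the $L^2$ norm for the uniform probability measure on the unit circle, and $\int$ refers to that measure. The constants $c,C$, and those hidden in $\lesssim$ and $\gtrsim$, are universal.

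### 3.2 Definitions, Ranks and Recurrences

**Definition 2 (Ranks and fragility).** The tubal rank of $\mathcal X^\star$ is $\max_k\operatorname{rank}\overline X^{(k)}$. For $S\subseteq[n_2]$, let $\rho(S)=\sum_k\operatorname{rank}\overline X^{(k)}(:,S)$. The *total rank* is $\rho([n_2])$, and the *fragility* is

$$\beta=\max_{S\neq\emptyset}\frac{\rho([n_2])-\rho([n_2]\setminus S)}{|S|}.$$

Tubal rank $r$ implies total rank at most $rn_3$. The fragility is the largest loss of rank per deleted slice, the reciprocal of what matroid theory calls strength. It does not depend on the sizes of the nonzero singular values.

**Definition 3 (Polynomial representation).** Let $\mathbb V_N$ be the space of tuples $x=(x_0,\dots,x_{n_3-1})$ of polynomials of degree less than $N$. We identify slice $i$ with the tuple $x_i^\star\in\mathbb V_{n_1}$ whose $k$-th component is $n_3^{-1}\sum_a\overline X^{(k)}(a,i)z^a$. For any tuple $x$, put

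$$(A_ix)_j=\sum_k\omega^{jk}x_k(z_{ji}),\qquad 0\le j<m .$$

A subspace of $\mathbb V_N$ is *graded* if it is spanned by tuples with a single nonzero component.

In this notation, (2) reads $y_i=A_ix_i^\star$. The smallest graded subspace containing the slices in $S$ has dimension $\rho(S)$. For $S=[n_2]$ we call it $\mathbb U$.

**Definition 4 (Recurrence).** A recurrence of order $s$ and degree $D$ is a tuple $L=(c_0,\dots,c_s)$ of polynomials of degree at most $D$. We view it as a vector in $\mathbb C^P$, where $P=(s+1)(D+1)$. It maps $\mathbb V_{n_1}$ to $\mathbb V_{n_1+D}$ by

$$(Lx)_k(z)=\sum_{l=0}^sc_l(z)\,\omega^{lk}x_k(\gamma^lz).$$

Since $L$ acts on each component separately, its kernel is graded, and it maps graded subspaces to graded subspaces. Substitution gives

$$(A_iLx)_j=\sum_{l=0}^sc_l(z_{ji})\,(A_ix)_{j+l},\qquad 0\le j<m-s. \tag{4}$$

## 4 Algorithm and Theoretical Results

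The algorithm has two stages. The first learns recurrences satisfied by the samples of all slices. The second uses them to complete each slice.

### 4.1 Stage I: Learning the Recurrences

Define the matrix $H=H(y)$, with $P$ columns, by

$$(HL)_{ji}=\sum_{l=0}^sc_l(z_{ji})\,y_{j+l,i},\qquad i\in[n_2],\quad 0\le j<m-s. \tag{5}$$

By (4), for exact data $HL$ lists samples of the tuples $Lx_i^\star$. We can therefore test a recurrence without knowing any slice. For $\lambda>0$, put $M=\lambda^2(H^{\mathsf H}H+\lambda^2I)^{-1}$. For $\lambda=0$, let $M$ be the orthogonal projector onto $\ker H$.

### 4.2 Stage II: Local Least Squares

Let $T_x$ be the matrix of $L\mapsto Lx$, and let $L_1,\dots,L_P$ be the columns of $M^{1/2}$. The quadratic form

$$Q(x)=\operatorname{tr}(T_xMT_x^{\mathsf H})=\sum_{h=1}^P\|L_hx\|^2 \tag{6}$$

measures how far $x$ is from satisfying the learned recurrences. It serves as a common penalty for all slices.

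> **Algorithm 1: Tensor-Prony**
>
> **Input:** samples $y_1,\dots,y_{n_2}$, nodes, order $s$, degree $D$, and $\lambda\ge0$.
>
> 1. Form $H$ by (5), then $M$, then $Q$ by (6).
> 2. For each $i$ in parallel, compute $\hat x_i\in\arg\min_{x\in\mathbb V_{n_1}}\|A_ix-y_i\|^2+Q(x)$.
> 3. Flag slice $i$ if this minimizer is not unique.
>
> **Output:** $\hat x_1,\dots,\hat x_{n_2}$ and the flags.

Every step is linear algebra on matrices of size polynomial in $n_1,n_2,n_3,m,s,D$. We say that slice $i$ is *recovered* if it is not flagged and $\hat x_i=x_i^\star$.

### 4.3 Exact Recovery

Here $\lambda=0$, the samples follow (2), and the integer $R\ge1$ is an upper bound on the total rank. For tubal rank $r$, one can take $R=rn_3$.

**Theorem 1.** *Let $\mathcal X^\star$ be any tensor of total rank at most $R$, and let the samples of at most $e$ unknown slices be replaced by arbitrary values. Suppose that $s\ge R$, $m>s+R$, and*

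$$(s+1-R)(D+1)>Rn_1+e(m-s). \tag{7}$$

*Then the number of uncorrupted slices that Algorithm 1 fails to recover is at most*

$$\frac{R(n_1+D)}{m-s-R}+\frac{sn_1}{m-s}. \tag{8}$$

Both the tensor and the corruptions may be chosen with full knowledge of the sensors.

**Corollary 1.** *Let $0<\epsilon<1$.*

*(a) Without corruptions, if $m>3R$, the choice $s=2R$, $D=n_1$ loses at most $4Rn_1/(m-3R)$ slices. This is at most $\epsilon n_2$ when $mn_2\ge R(3n_2+4n_1/\epsilon)$.*

*(b) Suppose $m\ge 20R/\epsilon+40Rn_1/(\epsilon^2n_2)$. Take $s=R+\lceil 8R/\epsilon\rceil$ and the smallest $D$ satisfying (7) with $e=n_2$. Then at most $\epsilon n_2$ uncorrupted slices are lost, however many slices are corrupted.*

Part (b) needs no honest majority, and the decoder does not have to decide which slices are honest. The next theorem removes the exceptional slices.

**Theorem 2.** *Let $\mathcal X^\star\ne0$ have total rank at most $R$ and fragility $\beta$, and let the data be exact. Suppose that (7) holds with $e=0$ and that*

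$$m\ge s+R+\beta(n_1+D). \tag{9}$$

*Then every unflagged output of Algorithm 1 is correct. Moreover, there is a set $\mathcal B$ of at most $sn_1$ points, depending only on $\mathcal X^\star$, $s$ and $D$, such that slice $i$ is recovered whenever $\zeta_i\notin\mathcal B$. In particular, the consecutive schedule recovers all of $\mathcal X^\star$ for all but at most $sn_1n_2$ values of $\zeta$.*

**Corollary 2.** *The conclusions of Theorem 2 hold with $s=2R$, $D=n_1$ if*

$$m\ge3R+2\beta n_1,$$

*and with suitable $s,D$ if $m\ge R+(\sqrt R+\sqrt{\beta n_1})^2$. For tubal rank $r$, it is enough that*

$$mn_2\ge rn_3(3n_2+2\mu_0n_1)$$

*in each of the following cases:*

1. *$\mu_0=1$, and any $r$ columns of each $\overline X^{(k)}$ are independent.*
2. *The column leverage scores of each $\overline X^{(k)}$ are at most $\mu_0r/n_2$.*
3. *$\mu_0=\mu^2\kappa^2$, and $\|\mathcal X^\star(:,i,:)\|_F\le\mu\sqrt{r/n_2}\,\max_k\|\overline X^{(k)}\|$ for all $i$.*

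Case 3 is the assumption of Wu, Sun and Fan, where $\kappa$ is the ratio of the largest to the smallest nonzero singular value among all $\overline X^{(k)}$. Theorems 1 and 2 use only that the nodes are distinct and that $\gamma\ne0$ is not a root of unity. Real nodes therefore give real sensors with the same guarantees.

An FFT along the tubes splits (3) into $n_3$ instances of (2), each with third dimension one and $m=p$. Decoding them separately gives the following.

**Corollary 3 (Spokes).** *Let $\mathcal X^\star$ have tubal rank at most $r$, and take $p>3r$ consecutive golden-angle spokes per frame. At each frequency $k$, all but $4rn_1/(p-3r)$ frames are recovered. Let $\beta_k$ be the fragility of the matrix $\overline X^{(k)}$. If $p\ge3r+2n_1\max_k\beta_k$, the whole tensor is recovered for all but finitely many starting angles.*

For example, a generic sequence with $n_1=n_2=401$ and $r=5$ is recovered from 25 spokes per frame.

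The next theorem shows that other sensors cannot do much better.

**Theorem 3.** *Fix arbitrary linear sensors that take $m\ge1$ measurements of each slice.*

*(a) Let $r\le\min(n_1,n_2)$ and $m<n_1n_3$. For every decoder, there is a tensor of tubal rank at most $r$ on which at least $\min\{n_2,\lfloor rn_1n_3/(2m)\rfloor\}$ output slices are wrong. If $m<rn_3$, there is one on which all are wrong.*

*(b) Let $\mathcal X^\star$ have total rank exactly $R$ and fragility $\beta$. If $m<\max\{R,\beta n_1\}$, some other tensor has the same measurements and no larger rank at any frequency.*

Part (a) matches Corollary 1(a): losing at most $K$ slices, for $1\le K<n_2$, costs $\Theta(\min\{n_1n_3,\ rn_3(1+n_1/K)\})$ measurements per slice. By part (b), Corollary 2 is within a factor of five of optimal for each individual tensor. The factor tends to one when $R=o(\beta n_1)$.

### 4.4 Stable Recovery

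We now consider noisy spokes, one frequency at a time. Let $X=\overline X^{(k)}=U\Sigma V^{\mathsf H}$ be a compact SVD, and let $v_i$ be the $i$-th column of $V^{\mathsf H}$. Put $u(z)=(1,z,\dots,z^{n_1-1})U$. Fix integers $1\le s<p\le n_1$ and $d\ge1$, and set $D=2dn_1$ and $N=n_1+D$.

**Assumption 1 (Spatial).** For all $|z|=1$,

$$\tfrac s2I\preceq\sum_{l=0}^{s-1}u(\gamma^lz)^{\mathsf H}u(\gamma^lz)\preceq2sI .$$

**Assumption 2 (Temporal).** For every row vector $g$ of $\operatorname{rank}X$ polynomials of degree less than $N$,

$$\sum_{i=1}^{n_2}\sum_{j=0}^{p-s-1}|g(z_{ji})v_i|^2\ge\tfrac p8\|g\|^2 .$$

These are strengthened forms of the conditions under which the problem is well posed when $U$, respectively $V$, is given. The theorem below passes from these two linear problems to the bilinear one.

**Theorem 4.** *Let $X$ satisfy Assumptions 1 and 2, and let its samples be perturbed by an arbitrary $E\in\mathbb C^{p\times n_2}$. Choose $\delta>0$ with*

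$$\delta\ge\|E\|_F/\sqrt p+(7/8)^d\|X\|_F .$$

*Then Algorithm 1 with $\lambda=2\sqrt{pP}\,\delta$ returns $\hat X$ satisfying*

$$\|\hat X-X\|_F\le C\,s\,d\,n_1^{5/2}\,\delta .$$

The factor involves neither $\kappa$ nor $n_2$. Summing squares over the frequencies bounds the error of the tensor. Approximately low-rank data are covered too, since by (15) a tail $X'$ contributes noise of norm at most $\sqrt{8n_1}\|X'\|_F$.

**Theorem 5.** *Let $X$ have rank $r$, and let $0<\eta<1/2$. Each of the following holds with probability at least $1-\eta$.*

*(a) If the column space of $X$ is that of an $n_1\times r$ standard real or complex Gaussian matrix, and $s\gtrsim r+\log(n_1/\eta)$, then Assumption 1 holds.*

*(b) Let $X$ be fixed with $\|v_i\|^2\le\mu_0r/n_2$ for all $i$, and let the $\zeta_i$ be independent and uniform. If $p\ge2s$ and $pn_2\gtrsim\mu_0rN\log(N/\eta)$, then Assumption 2 holds.*

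*(c) Let the schedule be consecutive, with any $\zeta$. Let $X=FW$, where $F$ has $r$ independent columns, and the columns $w_i$ of $W$ are independent random vectors with $\mathbb E\,w_iw_i^{\mathsf H}=I$ and $\|w_i\|^2\le\mu_0r$. If $p\gtrsim s$ and $pn_2\gtrsim N\big(s^2+\mu_0r\log(N/\eta)\big)$, then Assumption 2 holds.*

Taking $d\asymp\log(n_1/\epsilon)$ makes the contribution of $(7/8)^d\|X\|_F$ to the error at most $\epsilon\|X\|_F$. Up to logarithms, stable recovery in these models thus takes $rn_3(n_2+\mu_0n_1)$ measurements with a random starting angle per frame. The fully deterministic schedule takes an additional $r^2n_1n_3$.

## 5 Conclusion

Golden-angle sampling turns local TCS into linear algebra, with an order-optimal number of measurements for every low-tubal-rank tensor. Several problems remain. The noise factor in Theorem 4 is large and has not been optimized, and we report no experiments. Stability is proved only for spokes, and without corrupted slices. It would also be useful to remove the term $s^2$ from Theorem 5(c), and to exploit multiple receiver coils.

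---

# Supplementary Materials

Section A discusses the results. Sections B to F prove Theorems 1 to 5, and Section G collects the technical lemmas.

## A Discussion of the Results

### A.1 More comparisons with related works

In the table, $m$ is understood to be rounded up. The last row excludes finitely many starting angles.

| Method | Sensors | Total measurements | Guarantee |
|---|---|---|---|
| Lu et al. (2018) | global, Gaussian | $O(rn_3(n_1+n_2))$ | exact |
| Forbes and Shpilka (2012), $n_3=1$ | non-local, explicit | $O(r(n_1+n_2))$ | exact, every matrix |
| Vaswani (2024), $n_3=1$ | local, Gaussian | $O(\kappa^4\mu^2r(n_1+n_2)(\kappa^4r+\log\frac1\epsilon))$ | accuracy $\epsilon$ |
| Wu, Sun and Fan (2025) | local, Gaussian | $O(\kappa^4\mu^2rn_3\log n_3(\kappa^4r(n_1+n_2)+n_1\log\frac1\epsilon))$ | accuracy $\epsilon$ |
| **Corollary 1** | local, explicit | $rn_3(3n_2+4n_1/\epsilon)$ | $(1-\epsilon)n_2$ slices exact, every tensor |
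| **Corollary 2** | local, explicit | $rn_3(3n_2+2\mu_0n_1)$ | all slices exact |

### A.2 Intuition for the sample complexity

A recurrence of order $2R$ and degree $n_1$ has slightly more coefficients than are needed to annihilate $\mathbb U$, so a true recurrence exists. A false recurrence that fits the data maps $\mathbb U$ onto a nonzero space of dimension at most $R$. That space has an associated determinant of degree at most $2Rn_1$. Every slice that the recurrence fails to annihilate supplies more than $m-3R$ roots of this determinant, so there are few such slices.

## B Proof of Theorem 1

We first show that a small graded space cannot vanish on many blocks of samples.

Let $\mathbb W\subseteq\mathbb V_N$ be graded, of dimension $w\ge1$. By elimination within each component, it has a basis $f_1,\dots,f_w$ in which $f_h$ is a monic polynomial of degree $d_h$ placed in component $k_h$, and the pairs $(k_h,d_h)$ are distinct. Define

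$$C_{\mathbb W}(z)=\big[\omega^{lk_h}f_h(\gamma^lz)\big]_{0\le l<w,\ 1\le h\le w}.$$

**Lemma 1.**

1. *$\det C_{\mathbb W}$ is a nonzero polynomial of degree at most $w(N-1)$.*
2. *If $0\neq x\in\mathbb W$ and $(A_ix)_j=\dots=(A_ix)_{j+w-1}=0$, then $\det C_{\mathbb W}(z_{ji})=0$.*
3. *Let $w\le b\le m$. At most $w(N-1)/(b-w+1)$ indices $i$ admit a nonzero $x\in\mathbb W$ with $(A_ix)_j=0$ for all $j<b$.*

*Proof.* Column $h$ has degree $d_h$, so the determinant has degree at most $\sum_hd_h\le w(N-1)$. Its coefficient of $z^{\sum_hd_h}$ is the Vandermonde determinant of the numbers $\omega^{k_h}\gamma^{d_h}$. These are distinct because $\gamma$ is not a root of unity. This proves part 1.

If $x=\sum_ht_hf_h$, then $\big((A_ix)_{j+l}\big)_{l<w}=C_{\mathbb W}(z_{ji})\,(t_h\omega^{jk_h})_h$. This proves part 2.

In part 3, each such index gives the roots $z_{0i},\dots,z_{b-w,i}$. All nodes are distinct, so part 1 bounds the number of indices. ∎

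**Lemma 2.** *The kernel in $\mathbb V_{n_1}$ of a nonzero recurrence of order $s$ has dimension at most $s$.*

*Proof.* Otherwise the kernel contains a graded subspace $\mathbb W$ of dimension $s+1$. Then $(c_0(z),\dots,c_s(z))\,C_{\mathbb W}(z)=0$ identically, which contradicts Lemma 1(1). ∎

For $\lambda=0$, the recurrences $L_h$ span $\ker H$. The zero set of $Q$ is therefore the graded space

$$\hat{\mathbb U}=\{x\in\mathbb V_{n_1}:Lx=0\text{ for all }L\in\ker H\}.$$

If slice $i$ is uncorrupted and $x_i^\star\in\hat{\mathbb U}$, the minimum in Stage II is zero, and the set of minimizers is

$$x_i^\star+(\hat{\mathbb U}\cap\ker A_i). \tag{10}$$

*Proof of Theorem 1.* The space $\mathbb U$ has a basis of at most $R$ single-component tuples. Hence $L\mathbb U=0$ amounts to at most $R(n_1+D)$ linear equations on $L$. The rows of $H$ from corrupted slices add at most $e(m-s)$ more. By (7) there are fewer than $P$ equations in total, so they have a nonzero solution. By (4), it lies in $\ker H$. Lemma 2 now gives $\dim\hat{\mathbb U}\le s$.

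Let $S$ be the set of uncorrupted indices with $x_i^\star\notin\hat{\mathbb U}$, and suppose it is nonempty. For each $i\in S$, the set $\{L\in\ker H:Lx_i^\star=0\}$ is a proper subspace of $\ker H$. Finitely many proper subspaces cannot cover a complex vector space, so a single $L\in\ker H$ has $Lx_i^\star\ne0$ for all $i\in S$.

The space $L\mathbb U\subseteq\mathbb V_{n_1+D}$ is graded, of dimension $w\le R$. By (4), its nonzero element $Lx_i^\star$ satisfies $(A_iLx_i^\star)_j=0$ for $j<m-s$. Lemma 1(3) yields

$$|S|\le\frac{w(n_1+D-1)}{m-s-w+1}, \tag{11}$$

which is at most the first term of (8).

Apply Lemma 1(3) once more, to $\hat{\mathbb U}$ with $b=m$. It shows that $\hat{\mathbb U}\cap\ker A_i\ne\{0\}$ for at most $sn_1/(m-s)$ indices. By (10), every uncorrupted slice outside these two sets is recovered. ∎

*Proof of Corollary 1.* In part (a), condition (7) reads $(R+1)(n_1+1)>Rn_1$, and each term of (8) is at most $2Rn_1/(m-3R)$.

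In part (b), $2R\le s\le10R/\epsilon\le m/2$, so $m-s-R\ge(m-s)/2\ge m/4$. Minimality of $D$ gives $RD\le\frac\epsilon8\big(Rn_1+n_2(m-s)\big)$. Hence (8) is at most

$$\frac{8Rn_1}m+\frac{\epsilon n_2}4+\frac{20Rn_1}{\epsilon m}\le\frac{\epsilon n_2}4+\frac{28Rn_1}{\epsilon m}\le\epsilon n_2 .\qquad∎$$

## C Proof of Theorem 2

The new point is that a recurrence failing on few slices has an image of small dimension, which strengthens (11).

*Proof.* Let $L\in\ker H$ and $S=\{i:Lx_i^\star\ne0\}$, and suppose $S\ne\emptyset$. The kernel of $L$ is graded and contains the slices outside $S$. Thus

$$w=\dim L\mathbb U\le\rho([n_2])-\rho([n_2]\setminus S)\le\beta|S| .$$

Also $w\le R$. The derivation of (11) applies to this $L$, and (9) gives

$$|S|\le\frac{\beta|S|(n_1+D-1)}{m-s-R+1}<|S|,$$

a contradiction. Together with (4), this proves $\ker H=\{L:L\mathbb U=0\}$.

It follows that $\hat{\mathbb U}$ contains $\mathbb U$ and does not depend on the starting points. By (10), every unflagged output is correct. As before, (7) and Lemma 2 give $\dim\hat{\mathbb U}\le s$.

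Let $\mathcal B$ be the set of roots of $\det C_{\hat{\mathbb U}}$, so that $|\mathcal B|\le sn_1$. If $\zeta_i\notin\mathcal B$, Lemma 1(2) with $j=0$ gives $\hat{\mathbb U}\cap\ker A_i=\{0\}$, and slice $i$ is recovered. In the consecutive schedule, each $i$ excludes at most $|\mathcal B|$ values of $\zeta$. ∎

*Proof of Corollary 2.* The first claim is immediate. For the second, take $s=R+\lfloor\sqrt{R\beta n_1}\rfloor$ and $D=\lfloor Rn_1/(s+1-R)\rfloor$. Then (7) holds and $\beta D\le\sqrt{R\beta n_1}$, which gives (9).

It remains to show $\beta\le\mu_0rn_3/n_2$ in the three cases. In case 1, deleting $S$ lowers each rank by $\max\{0,r-n_2+|S|\}\le r|S|/n_2$.

For the other cases, let $\ell_{ik}=\|v_i\|^2$ be the leverage scores of $\overline X^{(k)}$, in the notation of Section 4.4. Since $\sum_{i\notin S}v_iv_i^{\mathsf H}\preceq I$, its rank is at least its trace. Deleting $S$ therefore lowers $\operatorname{rank}\overline X^{(k)}$ by at most $\sum_{i\in S}\ell_{ik}$. Hence $\beta\le\max_i\sum_k\ell_{ik}$, which settles case 2.

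In case 3, let $\sigma$ be the smallest nonzero singular value among all $\overline X^{(k)}$. By Parseval's identity,

$$\sum_k\ell_{ik}\le n_3\|\mathcal X^\star(:,i,:)\|_F^2/\sigma^2\le\mu^2\kappa^2rn_3/n_2 .\qquad∎$$

## D Proof of Theorem 3

In this section, $A_i:\mathbb V_{n_1}\to\mathbb C^m$ are arbitrary linear maps.

*Proof of (a).* Let $K$ be the claimed number of wrong slices. It suffices to find a tensor $\mathcal Z$ of tubal rank at most $r$, with zero measurements and $K$ nonzero slices. Indeed, all multiples $t\mathcal Z$ produce the same output, and that output matches a given nonzero slice of $t\mathcal Z$ for at most one $t$.

If $m<rn_3$, take a graded space with dimension $r$ in every component. Each $A_i$ has a nonzero kernel vector in it, and we use that vector as slice $i$. For the general bound there are two cases.

Suppose $m<n_1$, and let $h=\lfloor(n_1-1)/m\rfloor\ge n_1/(2m)$. Split the first $K\le rn_3h$ indices into at most $rn_3$ groups of size at most $h$. Assign each group a frequency, using each frequency at most $r$ times. Since $hm<n_1$, the sensors of a group have a common nonzero kernel vector supported on its frequency. Use it for every slice in the group.

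Suppose $n_1\le m<n_1n_3$, and let $h=\lfloor m/n_1\rfloor+1\le\min\{n_3,2m/n_1\}$. Assign to slice $i\le K$ the frequencies $(i-1)h,\dots,ih-1$ modulo $n_3$. Since $Kh\le rn_3$, each frequency is used at most $r$ times. Since $hn_1>m$, the map $A_i$ has a nonzero kernel vector supported on these frequencies. Use it as slice $i$.

In both cases the remaining slices are zero. ∎

*Proof of (b).* If $m<R$, add a nonzero element of $\mathbb U\cap\ker A_1$ to the first slice.

If $m<\beta n_1$, let $S$ attain the maximum in Definition 2. Consider tuples $(G_k)_k$, where $G_k$ is a linear map from the column space of $\overline X^{(k)}$ to $\mathbb C^{n_1}$ that vanishes on the columns outside $S$. They form a space of dimension $n_1\beta|S|>m|S|$. The tensor with Fourier slices $G_k\overline X^{(k)}$ is supported on $S$, so for some nonzero tuple it has zero measurements. This tensor is nonzero. Adding it to $\mathcal X^\star$ gives Fourier slices $(I+G_k)\overline X^{(k)}$, whose ranks are no larger. ∎

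## E Proof of Theorem 4

We show that $Q$ is small on the true slices and that it controls the distance to $\mathbb U$, the column space of $X$. Tuples now have one component, and $x_i^\star$ is the $i$-th column of $X$.

For a polynomial $x$, write $x_{[t]}(z)=(x(\gamma^lz))_{0\le l<t}$. Let $\Phi(z)$ have the rows $u(\gamma^lz)$, $0\le l\le s$, and let $\Psi(z)$ consist of its first $s$ rows. The last $s$ rows of $\Phi(z)$ form $\Psi(\gamma z)$. On the unit circle, Assumption 1 gives

$$\tfrac s2I\preceq\Psi^{\mathsf H}\Psi\preceq2sI,\qquad\tfrac s2I\preceq\Phi^{\mathsf H}\Phi\preceq4sI. \tag{12}$$

Define

$$\Delta_x(z)=\operatorname{dist}\big(x_{[s+1]}(z),\operatorname{range}\Phi(z)\big).$$

The first lemma says that a polynomial which looks like a member of $\mathbb U$ on short blocks is close to one fixed member of $\mathbb U$.

**Lemma 3.** *For $\deg x<n_1$, we have $\operatorname{dist}(x,\mathbb U)\le Cn_1s^{-1/2}\|\Delta_x\|_{L^2}$.*

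*Proof.* Both sides are unchanged by adding an element of $\mathbb U$ to $x$, so assume $x\perp\mathbb U$. Put $t=s^{-1/2}\|\Delta_x\|_{L^2}$. Define the local coefficient vector $h(z)=\Psi(z)^+x_{[s]}(z)$, where $\Psi^+=(\Psi^{\mathsf H}\Psi)^{-1}\Psi^{\mathsf H}$.

*Step 1: $h$ is almost invariant under rotation by $\gamma$.* Let $b$ minimize $\|x_{[s+1]}(z)-\Phi(z)b\|$. Restrict this residual to its first $s$ entries and to its last $s$ entries, and use $\|\Psi^+\|\le\sqrt{2/s}$. This shows that $h(z)$ and $h(\gamma z)$ both lie within $\sqrt{2/s}\,\Delta_x(z)$ of $b$. Hence

$$\|h(\gamma\,\cdot)-h\|_{L^2}\le\sqrt8\,t .$$

*Step 2: $h$ is smooth.* A dot denotes the derivative in $\arg z$. Lemma 7, applied to $a^{\mathsf H}\Psi(z)a'$ for unit vectors $a,a'$, gives $\|\dot\Psi\|\le n_1\sqrt{2s}$. Differentiating the formula for $\Psi^+$ and using (12), the derivative of $\Psi^+$ has norm at most $10n_1\sqrt{2/s}$. Moreover, $\|x_{[s]}\|_{L^2}=\sqrt s\|x\|$ and $\|\dot x_{[s]}\|_{L^2}\le n_1\sqrt s\|x\|$. Therefore

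$$\|\dot h\|_{L^2}\le16n_1\|x\| .$$

*Step 3: $h$ is almost constant.* Write $h(z)=\sum_{k\in\mathbb Z}h_kz^k$. By Lemma 6, $2|k|\,|\gamma^k-1|\ge1$ for $k\ne0$. The Cauchy–Schwarz inequality gives

$$\|h-h_0\|_{L^2}^2\le2\sum_k|k|\,|\gamma^k-1|\,\|h_k\|^2\le2\|\dot h\|_{L^2}\|h(\gamma\,\cdot)-h\|_{L^2}\le91n_1\|x\|t .$$

Finally, $h(z)$ is a least squares solution, so $\|x_{[s]}(z)-\Psi(z)h(z)\|\le\Delta_x(z)$. Since $x\perp\mathbb U$,

$$\|x\|\le\|x-Uh_0\|=s^{-1/2}\|x_{[s]}-\Psi h_0\|_{L^2}\le t+\sqrt2\,\|h-h_0\|_{L^2}.$$

Thus $\|x\|^2\le2t^2+364n_1\|x\|t$, and so $\|x\|\le366n_1t$. ∎

The second lemma bounds $Q$ from both sides. It needs no spectral gap for $H$.

**Lemma 4.** *In the setting of Theorem 4:*

1. *$\sum_iQ(x_i^\star)\le128P^2\delta^2$.*
2. *$\operatorname{dist}(x,\mathbb U)\le Cn_1\sqrt{Q(x)}$ whenever $\deg x<n_1$.*

*Proof.* Write $H=H^\star+H(E)$, where $H^\star$ is built from the exact samples. On the unit circle, $\sum_l|c_l(z)|^2\le(D+1)\|L\|^2$. Each entry of $E$ occurs in at most $s+1$ rows of (5). Hence

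$$\|H(E)\|\le\sqrt P\,\|E\|_F\le\lambda/2. \tag{13}$$

*Part 1.* The definition of $M$ gives $\|L_h\|\le1$ and $\|HL_h\|\le\lambda$, so $\|H^\star L_h\|\le2\lambda$. Let $g$ be the row vector obtained by applying $L_h$ to the columns of $U\Sigma$. Then $L_hx_i^\star=gv_i$, and $(H^\star L_h)_{ji}=g(z_{ji})v_i$ by (4). Since $\sum_iv_iv_i^{\mathsf H}=I$, Assumption 2 yields

$$\sum_i\|L_hx_i^\star\|^2=\|g\|^2\le32\lambda^2/p=128P\delta^2 .$$

Summing over $h$ proves part 1.

*Part 2.* On the unit circle, define

$$\Pi(z)=z^{dn_1}\Big(I-\frac{\Phi(z)\Phi(z)^{\mathsf H}}{4s}\Big)^d .$$

Its entries are polynomials of degree at most $D$, so its rows are recurrences $K_0,\dots,K_s$. They satisfy $\big((K_hx)(z)\big)_h=\Pi(z)x_{[s+1]}(z)$.

By (12), $\Pi(z)$ maps $\operatorname{range}\Phi(z)$ into itself with norm at most $(7/8)^d$. On the orthogonal complement it is multiplication by a number of modulus one. In particular, $\|K_h\|\le1$ and $\Delta_x(z)\le\|\Pi(z)x_{[s+1]}(z)\|$.

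For a true slice, the vector $(x_i^\star)_{[s+1]}(z)$ lies in $\operatorname{range}\Phi(z)$ and has norm at most $2\sqrt s\|x_i^\star\|$. By (4) and (13),

$$\|HK_h\|\le2\sqrt{ps}\,(7/8)^d\|X\|_F+\sqrt P\,\|E\|_F\le\lambda .$$

Consequently $\|M^{-1/2}K_h\|^2=\|K_h\|^2+\|HK_h\|^2/\lambda^2\le2$. For every $x$, it follows that

$$\|K_hx\|^2=\|T_xM^{1/2}M^{-1/2}K_h\|^2\le2Q(x).$$

Summing over $h$ gives $\int\Delta_x^2\le4sQ(x)$. Lemma 3 completes the proof. ∎

*Proof of Theorem 4.* Write $Q(x)=\|Jx\|^2$ and $f_i=\hat x_i-x_i^\star$. Let $E_i$ be column $i$ of $E$. By the normal equations, $(A_if_i,Jf_i)$ is an orthogonal projection of $(E_i,-Jx_i^\star)$. Thus

$$\|A_if_i\|^2+Q(f_i)\le\|E_i\|^2+Q(x_i^\star). \tag{14}$$

Split $f_i=f'+f''$ with $f'\in\mathbb U$ and $f''\perp\mathbb U$. Lemma 4(2) gives $\|f''\|\le Cn_1\sqrt{Q(f_i)}$. Apply (12) to the first $s$ samples, and use $|f''(z)|\le\sqrt{n_1}\|f''\|$, to obtain

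$$\sqrt{s/2}\,\|f'\|\le\|A_if_i\|+\sqrt{sn_1}\,\|f''\| .$$

Hence $\|f_i\|^2\le Cn_1^3\big(\|A_if_i\|^2+Q(f_i)\big)$. Summing over $i$, and using (14) and Lemma 4(1),

$$\|\hat X-X\|_F^2\le Cn_1^3(p+P^2)\delta^2 .$$

The theorem follows because $p\le n_1$ and $P\le6sdn_1$. ∎

## F Proof of Theorem 5

For part (c), we first show that omitting the last $s$ nodes of every frame leaves a good sampling set.

**Lemma 5.** *For the consecutive schedule, suppose $p\gtrsim s$ and $pn_2\gtrsim s^2N$. Then every polynomial $f$ of degree less than $N$ satisfies*

$$\sum_i\sum_{j<p-s}|f(z_{ji})|^2\ge\tfrac12pn_2\|f\|^2 .$$

*Proof.* By Lemma 6, the numbers $a\alpha$, $0\le a<N$, are $1/(7N)$-separated modulo one. Lemma 8 then shows that the sum over all $pn_2$ consecutive nodes is at least $(pn_2-7N)\|f\|^2$.

The omitted nodes form $s$ progressions, each of length $n_2$ and ratio $\gamma^p$. Consider one of them. Cut the circle into $N$ equal half-open arcs, and let $K$ be the largest number of its points in one arc. Color the arcs with three colors so that adjacent arcs differ. The progression then splits into at most $3K$ sets, each $1/N$-separated. By Lemma 8, it contributes at most $6KN\|f\|^2$.

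Taking differences, $K$ is at most the number of integer points $(t,l)$ with $|t|\le n_2$ and $|tp\alpha-l|\le1/N$. This parallelogram has area $4n_2/N$.

- If its integer points are not collinear, Pick's theorem bounds their number by $8n_2/N+2$.
- Otherwise they are the multiples $h(t_0,l_0)$, $|h|\le h_{\max}$, of one point. If $h_{\max}\ge1$, then $t_0\ne0$ and $h_{\max}|t_0|\le n_2$. Lemma 6 gives $h_{\max}/(7p|t_0|)\le1/N$. Multiplying, $h_{\max}^2\le7pn_2/N$.

The omitted nodes therefore contribute at most $Cs\big(N+n_2+\sqrt{pn_2N}\big)\|f\|^2$. Under the hypotheses, this quantity and $7N\|f\|^2$ are each at most $\frac14pn_2\|f\|^2$. ∎

*Proof of (a).* Let $G$ be the Gaussian matrix, and let $Z(z)=[(\gamma^lz)^a]_{l<s,\,a<n_1}$. By (15), $\|Z(z)\|^2\le8n_1$. Fix $z$ and a unit vector $w\in\mathbb C^r$. Then $\|Z(z)Gw\|^2$ is a nonnegative quadratic form in standard real Gaussians, with mean $sn_1$ and operator norm at most $8n_1$. By Lemma 9(1), it is within $sn_1/100$ of its mean, except with probability $2e^{-cs}$.

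Take a union bound over $7n_1$ equally spaced values of $z$, and over a $1/4$-net of unit vectors of size at most $9^{2r}$. Passing from the net to all $w$ costs a factor of two. By Lemma 7, so does passing from the grid to all $z$. With probability at least $1-\eta/2$, we obtain

$$\|G^{\mathsf H}Z(z)^{\mathsf H}Z(z)G-sn_1I\|\le sn_1/25\quad\text{for all }|z|=1 .$$

Since $n_1\ge s$, the same argument gives $\|G^{\mathsf H}G-n_1I\|\le n_1/25$ with probability at least $1-\eta/2$. Assumption 1 follows for the orthonormal basis $G(G^{\mathsf H}G)^{-1/2}$, and hence for $U$. ∎

*Proof of (b).* The forms $g\mapsto\sum_{j<p-s}|g(z_{ji})v_i|^2$, $i\in[n_2]$, are independent and nonnegative, on a space of dimension $rN\le N^2$. By (15), each has norm at most $8N\mu_0r/n_2$. Their expectations sum to $(p-s)\|g\|^2\ge\frac p2\|g\|^2$. Lemma 9(2) gives the claim. ∎

*Proof of (c).* Use the same forms with $w_i$ in place of $v_i$. Each has norm at most $8N\mu_0r$. By Lemma 5, their expectations sum to at least $\frac12pn_2\|g\|^2$. Since $p\le N$, the hypotheses also give $n_2\gtrsim\mu_0r\log(N/\eta)$. By Lemma 9(2), with probability at least $1-\eta$,

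$$\sum_i\sum_{j<p-s}|g(z_{ji})w_i|^2\ge\tfrac14pn_2\|g\|^2\ \text{ for all }g,\qquad WW^{\mathsf H}\preceq2n_2I .$$

On this event $W$ has rank $r$, and $v_i=Ow_i$ for a matrix $O$ with $OWW^{\mathsf H}O^{\mathsf H}=I$. Thus $\sigma_{\min}(O)^2\ge1/(2n_2)$. Applying the first inequality to $gO$ gives Assumption 2. ∎

## G Technical Lemmas

**Lemma 6.** *For every integer $k\ne0$, $\operatorname{dist}(k\alpha,\mathbb Z)\ge1/(7|k|)$ and $|\gamma^k-1|\ge1/(2|k|)$.*

*Proof.* The roots of $4t^2+2t-1$ are $\alpha$ and $\alpha'=\alpha-\sqrt5/2$. For the integer $l$ nearest to $k\alpha$,

$$1\le|4l^2+2lk-k^2|=4|l-k\alpha|\,|l-k\alpha'|\le(2+2\sqrt5|k|)\,|l-k\alpha|\le7|k|\,|l-k\alpha| .$$

The second claim follows from $|e^{2\pi\mathrm it}-1|\ge4\operatorname{dist}(t,\mathbb Z)$. ∎

**Lemma 7 (Bernstein's inequality).** *A trigonometric polynomial $f$ of degree at most $n$ satisfies $\max|\dot f|\le n\max|f|$. Consequently, $\max|f|$ is at most twice its maximum over $7n$ equally spaced points.*

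**Lemma 8 (Montgomery and Vaughan 1974).** *Let $t_1,\dots,t_K$ be $\tau$-separated modulo one, and let $Z=[e^{2\pi\mathrm iat_h}]_{1\le h\le K,\ 0\le a<T}$. Then $\|ZZ^{\mathsf H}-TI\|\le1/\tau$. In particular, $\|Z\|^2\le T+1/\tau$.*

Lemmas 6 and 8 give, for $|z|=1$ and $\deg f<T$,

$$\sum_{j=0}^{b-1}|f(\gamma^jz)|^2\le(T+7b)\|f\|^2. \tag{15}$$

**Lemma 9.**

1. *(Hanson–Wright inequality; Vershynin 2018.) For a standard real Gaussian vector $\xi$ and a nonzero matrix $B\succeq0$,*
$$\Pr\big(|\xi^\top B\xi-\operatorname{tr}B|>\operatorname{tr}B/100\big)\le2e^{-c\operatorname{tr}B/\|B\|}.$$
2. *(Matrix Chernoff inequality; Tropp 2012.) Let $Y$ be a sum of independent positive semidefinite $K\times K$ matrices, each of norm at most $b$. Let $a_-$ and $a_+$ be the smallest and largest eigenvalues of $\mathbb EY$. Then*
$$\Pr\big(\lambda_{\min}(Y)\le a_-/2\big)\le Ke^{-a_-/(8b)},\qquad\Pr\big(\lambda_{\max}(Y)\ge2a_+\big)\le Ke^{-a_+/(3b)}.$$
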